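\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}

\title{Sharp sample counts for predicting a single value\\
of a bandlimited function from a Euclidean lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph Neural Networks (GNNs) built on regularized Shannon sampling predict a
bandlimited function of $d$ variables to accuracy $\eps$ by letting every node
read $O((\log\eps^{-1})^d)$ lattice samples. We ask whether a node can manage
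with fewer if it chooses the samples that suit its own position. At every fixed
oversampling ratio we show that it cannot, unless it lies on one of finitely many
periodic families of hyperplanes. The samples may be chosen adaptively from the
whole lattice and combined by any rule. We also determine what happens on the
hyperplanes. For every point off the lattice and all but at most $d-1$ ratios,
the optimal number of samples has order $(\log\eps^{-1})^k$ for an integer
$1\le k\le d$, which depends on the arithmetic of the point. Consequently, a graph
filter on a coarse refinement of the lattice needs only $O(\log\eps^{-1})$ entries
per row in any dimension, whereas on a fine refinement most rows need order
$(\log\eps^{-1})^d$. The proofs use polynomial interpolation modulo a prime and an
elimination procedure for ridge functions.
\end{abstract}

\section{Introduction}\label{sec:intro}

In a node-level task, a Graph Neural Network (GNN) infers missing labels from
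observed ones. The cost of one prediction is governed by the amount of data that
the node has to read, and much practical effort goes into reducing this amount
\cite{CZS,HYL}. Neuman, Wang and Xie \cite{NWX} proposed a setting in which such
tasks can be analyzed precisely. The labels are the values of a bandlimited
function on a lattice in $\R^d$, the graph is a finer lattice, and the network
realizes a regularized Whittaker--Kotel'nikov--Shannon formula. That formula reads
a cube of $N$ samples and has error $\exp(-cN^{1/d})$. Each prediction of accuracy
$\eps$ therefore involves order $(\log\eps^{-1})^d$ labels.

In this paper we ask how many labels a \emph{single} node needs. There is reason
to hope for far fewer. The center of a lattice cell lies on a diagonal of the
lattice, and the restriction of a bandlimited function to that diagonal is a
bandlimited function of one variable. With enough oversampling,
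$O(\log\eps^{-1})$ labels on the diagonal suffice. A general point is close to
many lattice lines and to many curves through lattice points, and one might try
to exploit these in the same way.

In one variable the problem is well understood. Exponentially accurate local
formulas go back to Helms and Thomas \cite{HT}, and better windows were found in
\cite{Qian,KPT}. Micchelli, Xu and Zhang \cite{MXZ} proved exponential lower bounds
for consecutive samples, and Huang and Zhang \cite{HZ} recently obtained the exact
rate. In several variables, tensor products give the upper bound used in
\cite{NWX}.

The usual tools do not give a matching lower bound. Dimension counting applies
when one set of samples serves a whole region, but here there is only one number
to recover, and the samples move with the point. The Tur\'an--Nazarov inequality
\cite{Naz} bounds the error from below by $\exp(-CN)$, which shows only that order
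$\log\eps^{-1}$ samples are needed. In the multivariate version of Fontes-Merz
\cite{FM}, the exponent counts the distinct coordinates of the points. In the
estimates of Li \cite{Li}, it counts the hyperplanes needed to cover them locally.
For scattered sets both counts can be much larger than $N^{1/d}$. To our
knowledge, no lower bound of order larger than $\log\eps^{-1}$ was known for freely
chosen samples.

Our contributions to sampling theory, at a fixed oversampling ratio, are the
following.
\begin{itemize}
\item The rate $\exp(-cN^{1/d})$ is optimal, up to the value of $c$, at every point
outside finitely many periodic families of hyperplanes.
\item At every point off the lattice, and for all but at most $d-1$ ratios, the
optimal rate is $\exp(-cN^{1/k})$ in the same sense, with $k$ an integer. We
characterize $k$, and compute it explicitly in the plane.
\end{itemize}
For GNNs, these results have the following consequence.
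\begin{itemize}
\item The number of labels that a typical node must read changes from at most
order $\log\eps^{-1}$ to order $(\log\eps^{-1})^d$ as the graph is refined.
\end{itemize}

In \S\ref{sec:prelim} we fix notation and recall regularized sampling. The three
main results are stated in \S\ref{sec:results}, with their consequences in
\S\ref{sec:ram} and an outline of the argument in \S\ref{sec:outline}. They are
proved in \S\ref{sec:pf1}, \S\ref{sec:pf2} and \S\ref{sec:pf3}. We list remaining
questions in \S\ref{sec:disc}, and prove three technical lemmas in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $A\lesssim B$ if $A\le CB$, and $A\asymp B$ if also $B\lesssim A$.
Subscripts indicate parameters on which $C$ may depend. For a vector $y$, the
symbol $|y|$ is the maximum norm, which is also the norm used by $\dist$. The
$\ell^1$ and Euclidean norms are $|y|_1$ and $|y|_2$. For a set $S$, the symbol
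$|S|$ is its cardinality. Convergence in $C^\infty(\Omega)$ means locally uniform
convergence of all derivatives.

\paragraph{Flats.}
An integer vector is \emph{primitive} if its entries have no common factor. A
subspace $V\subset\R^d$ is \emph{rational} if it is spanned by integer vectors.
The orthogonal projection $\Pi_V$ is then a rational matrix, so $\Pi_V\Z^d$ is a
lattice in $V$, and the same holds for $V^\perp$. A \emph{lattice flat} is a set
$z+V$ with $z\in\Z^d$ and $V$ rational.

\paragraph{Function spaces.}
For $p\in\{2,\infty\}$, let $B^p_\eta$ be the space of real continuous functions in
$L^p(\R^d)$ whose Fourier transform is supported in $[-\eta,\eta]^d$. The dimension
will be clear from the context. For $f\in B^2_\eta$ we have
$\|f\|_\infty\le(\eta/\pi)^{d/2}\|f\|_2$. We use three standard facts freely.
Bandwidths add under multiplication. Translations and polynomial factors do not
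increase the bandwidth. If $g\in B^\infty_\eta$ and every column of a matrix $L$
has $\ell^1$ norm at most $\lambda$, then $g\circ L\in B^\infty_{\lambda\eta}$.

\subsection{Graph Neural Networks and their stencils}

In \cite{NWX}, a function of bandwidth $\sigma$ is sampled on $h\Z^d$ and predicted
on $\tau\Z^d$. We rescale so that $h=1$. The bandwidth becomes $\theta=\sigma h$,
and oversampling means $\theta<\pi$. The nodes become $q^{-1}\Z^d$, where we take
$q=h/\tau$ to be an integer. The \emph{stencil} of a node $x$ is the set
$S\subset\Z^d$ of samples on which the output at $x$ depends, whether they enter
the network as features or as weights.

\begin{definition}[Cost of one value]
For $x\in\R^d$ and finite $S\subset\Z^d$, let
\[
E_\theta(x,S):=\sup\{|f(x)|: f\in B^2_\theta,\ \|f\|_2\le1,\ f|_S=0\},
\]
and put
\[
E_\theta(x,N):=\inf_{|S|\le N}E_\theta(x,S),\qquad
N_\theta(x,\eps):=\min\{|S|:E_\theta(x,S)\le\eps\}.
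\]
\end{definition}

Every deterministic rule that predicts $f(x)$ within $\eps$ on the unit ball of
$B^2_\theta$ reads at least $N_\theta(x,\eps)$ samples in the worst case, even if
it is nonlinear and adaptive. Indeed, let $S$ be the set it reads when $f=0$. It
returns the same value for $f$ and $-f$ whenever $f|_S=0$, so
$E_\theta(x,S)\le\eps$. Conversely, orthogonal projection in $B^2_\theta$ gives a
linear rule with error $E_\theta(x,S)$. These observations are classical
\cite[Chapter~4]{NW}.

\subsection{Bandlimited functions and sampling along flats}

For $\eta>0$ and $r\ge e/\eta$, put $n=\lfloor\eta r/e\rfloor$. The window of Helms
and Thomas \cite{HT} is
\[
W_{\eta,r}(y):=\prod_j\Big(\frac{\sin(\eta y_j/n)}{\eta y_j/n}\Big)^n .
\]
It belongs to $B^2_\eta$ and satisfies
\begin{equation}\label{window}
W_{\eta,r}(0)=\|W_{\eta,r}\|_\infty=1,\qquad
|W_{\eta,r}(y)|\le e^{-n}(r/|y|)^n\quad\text{for }|y|\ge r.
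\end{equation}
We write $W_\eta$ for the window with $n=1$, and
$\sinc(y)=\prod_j\sin(\pi y_j)/(\pi y_j)$.

\begin{lemma}\label{lem:flat}
Let $L$ be an integer $d\times k$ matrix with independent columns $v_1,\dots,v_k$,
and let $x=z+Lt$ with $z\in\Z^d$ and $t\in\R^k$. Suppose that $\eta>0$,
$\theta\max_i|v_i|_1\le\pi-\eta$ and $r\ge e(k+1)/\eta$. Then for
$f\in B^\infty_\theta$,
\begin{equation}\label{flatformula}
f(x)=\sum_{j\in\Z^k}f(z+Lj)\,(\sinc\cdot W_{\eta,r})(t-j).
\end{equation}
The coefficients are absolutely summable, and the terms with $|j-t|>r$ contribute
$O_k(r^ke^{-\eta r/e}\|f\|_\infty)$.
\end{lemma}

\begin{proof}
The sampling theorem \cite{Parzen} states that $F(t)=\sum_jF(j)\sinc(t-j)$ for
$F\in B^2_\pi$. Apply it to $F(u)=f(z+Lu)W_{\eta,r}(t-u)$, and use \eqref{window}
with $n\ge k+1$.
\end{proof}

\section{Main results}\label{sec:results}

Our first result says that a cube of samples is essentially the best stencil at a
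typical point.

\begin{theorem}[Cost of a typical value]\label{thm:typical}
Let $d\ge1$ and $0<\theta<\pi$. There are a finite set $\mathcal A\subset\Z^d$ of
primitive vectors and constants $c,C>0$, depending only on $d$ and $\theta$, such
that for all $x\in\R^d$ and $N\ge1$,
\begin{equation}\label{typical}
\Delta(x)^C\exp(-CN^{1/d})\le E_\theta(x,N)\le C\exp(-cN^{1/d}),
\end{equation}
where $\Delta(x):=\min_{a\in\mathcal A}\dist(a\cdot x,\Z)$. In particular, if
$\Delta(x)>0$, then $N_\theta(x,\eps)\asymp_{d,\theta}(\log\eps^{-1})^d$ for all
sufficiently small $\eps$.
\end{theorem}

No Diophantine condition is imposed on $x$. Being close to a lattice line, or even
lying on one, does not change the order of the cost when $\Delta(x)>0$.

To treat the remaining points, we record which bandwidths admit an exact sampling
formula of a given dimension.

\begin{definition}[Critical bandwidths]\label{def:crit}
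Let $x\in\R^d\setminus\Z^d$ and $0\le k\le d$. A \emph{$k$-star} at $x$ is the set
of lattice points on a finite union of lattice flats, each of which contains $x$
and has dimension at most $k$. Let $\theta_k(x)$ be the supremum of those
$\eta\in(0,\pi)$ for which there are a $k$-star $U$ at $x$ and real coefficients
$(c_s)\in\ell^1(U)$ with
\begin{equation}\label{exact}
f(x)=\sum_{s\in U}c_sf(s)\qquad\text{for all }f\in B^2_\eta.
\end{equation}
If there is no such $\eta$, put $\theta_k(x)=0$.
\end{definition}

\begin{theorem}[Integer exponents]\label{thm:integer}
Let $x\in\R^d\setminus\Z^d$. Then
$0=\theta_0(x)\le\theta_1(x)\le\dots\le\theta_d(x)=\pi$. If
$\theta_{k-1}(x)<\theta<\theta_k(x)$, then for all sufficiently small $\eps$,
\begin{equation}\label{integer}
N_\theta(x,\eps)\asymp_{x,\theta}(\log\eps^{-1})^k.
\end{equation}
The critical bandwidths have the following properties.
\begin{enumerate}
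\item[(a)] $\theta_k(x)>0$ if and only if $x$ lies on a lattice flat of dimension at
most $k$.
\item[(b)] For $1\le k<d$ and $0<\theta<\pi$, the points with $\theta_k(x)>\theta$
lie in finitely many sets $\Z^d+V$, with $V$ rational of dimension $k$.
\item[(c)] If $x$ lies on a lattice line, then
\[
\theta_1(x)=\frac{\pi}{\min\{|v|_1: v\in\Z^d,\ x\in\Z^d+\R v\}}.
\]
\end{enumerate}
\end{theorem}

Finally, we state what this means for a graph that refines the sampling lattice.

\begin{theorem}[Stencils of a GNN]\label{thm:gnn}
Let $q\ge1$ be an integer, $0<\theta<\pi$ and $0<\eps\le1/2$.
\begin{enumerate}
\item[(a)] If $dq\theta\le\pi$, there is a filter kernel
$\mathcal K:q^{-1}\Z^d\to\R$ such that
\[
\Big|f(x)-\sum_{s\in\Z^d}\mathcal K(x-s)f(s)\Big|\le\eps\|f\|_\infty
\qquad(x\in q^{-1}\Z^d,\ f\in B^\infty_\theta).
\]
Each sum has $O(\log\eps^{-1})$ nonzero coefficients, with an absolute implied
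constant.
\item[(b)] There are $c,C>0$, depending only on $d$ and $\theta$, such that all but
a fraction $C(q^{-1}+\eps^c)$ of the nodes $x\in q^{-1}\Z^d\cap[0,1)^d$ satisfy
$N_\theta(x,\eps)\ge c(\log\eps^{-1})^d$.
\end{enumerate}
\end{theorem}

\subsection{Ramifications of the main results}\label{sec:ram}

The reconstruction theorem \cite[Theorem~3.1]{NWX} gives a $d$th-root rate whenever
$\theta<\pi/2$. Theorem~\ref{thm:typical} shows that, for fixed $\theta$, no other
window, pruning of the stencil, or nonlinear processing can improve the root.

In the plane, Theorem~\ref{thm:integer} is explicit. The cost has order
$\log\eps^{-1}$ if $x$ lies on a lattice line whose primitive direction satisfies
$\theta|v|_1<\pi$. It has order $(\log\eps^{-1})^2$ if there is no such line with
$\theta|v|_1\le\pi$. The change occurs at $\theta=\pi/2$ for $x=(1/2,1/2)$, and at
$\theta=\pi/3$ for $x=(1/5,2/5)$. In any dimension, every exponent occurs at every
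$\theta$: if $1,x_1,\dots,x_k$ are rationally independent, then the point
$(x_1,\dots,x_k,0,\dots,0)$ has $\theta_{k-1}=0$ and $\theta_k=\pi$.

The GNN of \cite[Theorem~3.4]{NWX} has $h=4/M$ and uses $(M+1)^d$ samples from
$[-2,2]^d$ to predict on $[-1,1]^d$. Its coarsest admissible graph has
$\tau=1/(5M)$, so $q=20$. For fixed $\sigma$ and large $M$, this graph falls under
Theorem~\ref{thm:gnn}(a). We show in \S\ref{sec:pf3} that $M/20+1$ of the same
samples per node give error $O(Me^{-M/70}\|f\|_\infty)$. Part (b) shows that, for
fixed $\theta$, such savings disappear on fine graphs.

The results can also be read as statements about nonlinear approximation. By
duality, $(2\pi)^{d/2}E_\theta(x,N)$ is the error of best approximation of the
plane wave $e^{\ii x\cdot\omega}$ in $L^2([-\theta,\theta]^d)$ by trigonometric
polynomials with $N$ terms.

\subsection{Proof outline}\label{sec:outline}

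Given $m^d$ lattice points, we must construct a bandlimited function of norm
$e^{O(m)}$ that vanishes at all of them and equals $1$ at $x$.

\paragraph{A model case.}
The following sketch is for orientation only. Suppose $S$ consists of $m^2$ points
in a square of side $O(m)$, and ignore norms. Only $O(m)$ lines with short integer
directions contain more than $m$ points of $S$. The product of their equations
vanishes on them, and it does not vanish at a typical $x$. Most of the remaining
points are pairwise incongruent modulo a suitable prime $p\asymp m$. Fermat's little
theorem then shows that they impose independent conditions on polynomials of degree
$O(m)$. Once the degree is raised by one, independent conditions cannot force a
polynomial to vanish at any further point.

In \S\ref{sec:pf1} we control the norms, localize with the window, and induct on the
dimension. Norms are controlled by the fact that a nonzero integer determinant has
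modulus at least one. This device, and reduction modulo an auxiliary prime, are
familiar from the determinant method of Bombieri and Pila \cite{BP} and Heath-Brown
\cite{HB}. The outcome, Proposition~\ref{prop:kill}, disposes of any $m^k$ points
outside one fixed $(k-1)$-star, using arbitrarily little bandwidth.

In \S\ref{sec:pf2} we deal with the star. We show that if a star determines $f(x)$
at all, then it does so by an absolutely convergent formula at every smaller
bandwidth. This is what excludes intermediate rates. The proof separates ridge
functions by directional derivatives, as in Diaconis and Shahshahani \cite{DS}.

\section{Proof of Theorem~\ref{thm:typical}}\label{sec:pf1}

We prove the following statement, which will also be used for
Theorem~\ref{thm:integer}.

\begin{proposition}\label{prop:kill}
Let $1\le k\le d$ and $\eta>0$. There are a constant $C$ and a finite nonempty
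family $\mathcal V$ of rational subspaces of dimension $k-1$ with the following
property. Let $m\ge1$, $0<\rho\le1$ and $x\in\R^d$. Suppose that $S\subset\Z^d$
satisfies $|S|\le m^k$ and
\[
\dist(s,x+V)\ge\rho\qquad(s\in S,\ V\in\mathcal V).
\]
Then some $g\in B^\infty_\eta$ satisfies $g(x)=1$, $g|_S=0$ and
$\|g\|_\infty\le(e^m/\rho)^C$.
\end{proposition}

\subsection{Sets with few points on lines}

We need to know that a small set of integers rarely meets its translate by a prime.
The proof is in \S\ref{app:primes}.

\begin{lemma}\label{lem:primes}
There is an absolute constant $C_0$ with the following property. Let $P\ge1$ be an
integer, and let $\mathcal P$ be the set of primes in $(P,2P]$. For every finite
$Y\subset\Z$,
\[
|\{(y,p)\in Y\times\mathcal P:y+p\in Y\}|\le|Y|\,|\mathcal P|\,(C_0|Y|/P)^{1/4}.
\]
\end{lemma}

The main step is to separate half of the points of a set from all the others.

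\begin{lemma}\label{lem:half}
Given $d$ and $\eta>0$, there are $K$ and $C_1$ with the following property. Let
$m\ge1$ and $t\ge C_1m$. Let $A\subset\Z^d$ be a finite set with at most $m$ points
on every line parallel to a vector $v\in\Z^d$ with $0<|v|\le K$. Then there are
$A'\subset A$ with $|A'|\ge|A|/2$ and functions $g_s\in B^\infty_\eta$, $s\in A'$,
such that
\[
g_s(s)=1,\qquad\|g_s\|_\infty\le e^t,\qquad
|g_s|\le e^{-4dt}\ \text{ on }A\setminus\{s\}.
\]
\end{lemma}

\begin{proof}
Choose a multiple $K$ of $16d$ so large that $\gamma:=68d\log(3K)$ satisfies
$\eta K/(8de)\ge10d\gamma+1$. Put
\[
P=\lfloor t/\gamma\rfloor,\qquad R=KP,\qquad r=\frac R{8d},\qquad
n=\lfloor\eta r/e\rfloor,\qquad H=(3K)^{2dP}.
\]
Choose $C_1$ so that $t\ge C_1m$ implies $P\ge1$ and
$(2K+1)^d(C_0m/P)^{1/4}\le1/16$. Since $\gamma P\le t\le2\gamma P$,
\begin{equation}\label{params}
H^{34}\le e^t,\qquad n\ge10d\gamma P\ge\max\{5dt,4dP\}.
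\end{equation}

\emph{Choice of a prime and a grid.}
Given $p\in\mathcal P$, call $s\in A$ \emph{crowded} if $s+pv\in A$ for some
$v\in\Z^d$ with $0<|v|\le K$. For each such $v$, split $A$ into cosets of $\Z v$ and
apply Lemma~\ref{lem:primes} to each part. The parts have at most $m$ elements, so
on average over $p$ at most $|A|/16$ points are crowded. Fix a prime for which this
bound holds.

Tile $\Z^d$ by a translate of the grid of cubes $\{0,\dots,R-1\}^d+Rz$, $z\in\Z^d$.
Call $s$ \emph{deep} if its cube contains all lattice points within distance $r$ of
$s$. For a uniformly random translate, a given point fails to be deep with
probability at most $2dr/R=1/4$. Fix a translate for which at most $|A|/4$ points of
$A$ are not deep.

\emph{Polynomials on one cube.}
Consider a cube $Q$ of the grid, translated so that $Q=\{0,\dots,R-1\}^d$. Let
$s_1,\dots,s_\nu$ be the points of $A\cap Q$, and let $b$ of them be crowded. Define
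the vector
\[
w(y):=\bigg(\prod_{j=1}^d\binom{y_j}{\alpha_j}\bigg)_{\alpha\in\{0,\dots,p-1\}^d}.
\]
Its entries are integers for $y\in\Z^d$. For real $u$,
\[
\sum_{l<p}\Big|\binom ul\Big|\le\sum_{l\le2P}\binom{|u|+l-1}{l}
=\binom{|u|+2P}{2P}\le\Big(e\Big(1+\frac{|u|}{2P}\Big)\Big)^{2P}.
\]
For $s\in Q$ and $y\in\R^d$, put $\mu_s(y)=\max\{1,|y-s|/r\}$. Then
$|y|\le2R\mu_s(y)$, and $e(1+K)\le3K$. Hence
\begin{equation}\label{wbound}
|w(y)|_2\le H\mu_s(y)^{2dP}.
\end{equation}

If two points of $A\cap Q$ are congruent modulo $p$, both are crowded, because
$R/p<K$. Thus the $\nu-b$ uncrowded points are pairwise incongruent. To each of
them, say $s$, associate the polynomial $\prod_j(1-(y_j-s^{(j)})^{p-1})$, where
$s^{(j)}$ are the coordinates of $s$. It is a linear combination of the entries of
$w(y)$. The matrix of values of these polynomials at the uncrowded points is the
identity modulo $p$, so it is nonsingular. Therefore $w(s_1),\dots,w(s_\nu)$ have
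rank at least $\nu-b$.

Let $w_i^*$ be the component of $w(s_i)$ orthogonal to $w(s_1),\dots,w(s_{i-1})$,
and let $D_i=|w_i^*|_2$. At most $b$ of the $D_i$ vanish. The product of the nonzero
$D_i^2$ is the Gram determinant of independent integer vectors, so it is at least
$1$. Also $D_i\le H$ by \eqref{wbound}. Consequently at most $\nu/16$ indices
satisfy $0<D_i<H^{-16}$. When $D_i\ge H^{-16}$, the polynomial
\[
D_i^{-2}\,w_i^*\cdot w(y)
\]
equals $1$ at $s_i$, vanishes at $s_1,\dots,s_{i-1}$, and has modulus at most
$H^{17}\mu_{s_i}(y)^{2dP}$.

Repeat this argument with the order of the points reversed, and multiply the two
polynomials. For all but $2b+\nu/8$ points $s\in A\cap Q$, we obtain a polynomial
$G_s$ with
\[
G_s(s)=1,\qquad G_s=0\ \text{ on }(A\cap Q)\setminus\{s\},\qquad
|G_s(y)|\le H^{34}\mu_s(y)^{4dP}.
\]

\emph{Localization.}
Summing over the cubes, we see that at most $|A|/4$ points have no polynomial $G_s$.
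Let $A'$ consist of the deep points that have one. Then $|A'|\ge|A|/2$. Put
$g_s=G_s\,W_{\eta,r}(\cdot-s)$. By \eqref{window} and \eqref{params}, $|g_s|\le e^t$
everywhere, and $|g_s(y)|\le e^{t-n}\le e^{-4dt}$ for $|y-s|\ge r$. The second bound
covers the points of $A$ outside the cube of $s$, and $g_s$ vanishes at the other
points of $A$ inside it.
\end{proof}

\subsection{General sets}

Call a finite set $T$ \emph{$(\eta,\Lambda)$-interpolating} if every function
$a:T\to[-1,1]$ is the restriction of some $g\in B^\infty_\eta$ with
$\|g\|_\infty\le\Lambda$.

\begin{lemma}\label{lem:decomp}
Let $1\le k\le d$ and $\eta>0$, and let $K$ be as in Lemma~\ref{lem:half}. Every
$S\subset\Z^d$ with $|S|\le m^k$, $m\ge1$, can be written as
$S=T\cup\bigcup_vS_v$, where $v$ runs over the primitive vectors with $|v|\le K$,
and:
\begin{enumerate}
\item[(i)] $S_v$ is covered by at most $(4m)^{k-1}$ lines parallel to $v$, and is
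empty if $k=1$;
\item[(ii)] $T$ is $(\eta,e^{Cm})$-interpolating, with $C=C(d,\eta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $m_j=2^{-j/k}m$, $t_j=\max\{C_1,d+2\}\,m_j$ and $S^0=S$. Suppose that $S^j$ is
nonempty and $|S^j|\le m_j^k$. Then $m_j\ge1$ and $6m_j^k\le e^{t_j}$. For each $v$,
fewer than $m_j^{k-1}$ lines parallel to $v$ contain more than $m_j$ points of
$S^j$. Put the points of $S^j$ on these lines into $S_v$, and let $A_j$ be what
remains of $S^j$. Apply Lemma~\ref{lem:half} to $A_j$ with parameters $m_j,t_j$, and
put $S^{j+1}=A_j\setminus A_j'$. Then $|S^{j+1}|\le m_{j+1}^k$. We stop when this
set is empty.

If $k=1$, no line is ever removed. If $k\ge2$, then
$\sum_jm_j^{k-1}\le4m^{k-1}$. This proves (i).

Let $T_j=\bigcup_{i\ge j}A_i'\subset A_j$ and $\Lambda_j=\exp(2\sum_{i\ge j}t_i)$,
where $i$ runs over the steps performed. Since $2^{1/k}-1\ge2/(3d)$, we have
$\Lambda_{j+1}\le e^{3dt_j}$. We show by downward induction, starting from the empty
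set, that $T_j$ is $(\eta,\Lambda_j)$-interpolating. Given $a:T_j\to[-1,1]$, let
$f_0$ interpolate $a$ on $T_{j+1}$ with norm at most $\Lambda_{j+1}$, and put
\[
f=f_0+\sum_{s\in A_j'}(a(s)-f_0(s))\,g_s.
\]
Then
\[
\|f\|_\infty\le3m_j^ke^{t_j}\Lambda_{j+1}\le\tfrac12\Lambda_j,\qquad
\max_{T_j}|f-a|\le2m_j^k\Lambda_{j+1}e^{-4dt_j}\le\tfrac12.
\]
Apply the same construction to the residual, and continue. The resulting series
converges uniformly to an exact interpolant of norm at most $\Lambda_j$. Taking
$T=T_0$ proves (ii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kill}]
We induct on $k$, for all $d\ge k$ and $\eta>0$ at once. For $k=1$ we take
$\mathcal V=\{\{0\}\}$. Whatever the choice of $\mathcal V$, the hypothesis gives
$|x-s|\ge\rho$ on $S$. Decompose $S$ by Lemma~\ref{lem:decomp} with bandwidth
$\eta/3$.

For $s\in T$, let $\ell_s\in B^\infty_{\eta/3}$ have norm at most $e^{Cm}$, equal
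$1$ at $s$, and vanish on $T\setminus\{s\}$. If $\sum_s\ell_s(x)\le1/2$, put
$g_T=1-\sum_s\ell_s$. Otherwise choose $s$ with $\ell_s(x)\ge1/(2|T|)$ and a
coordinate $j$ with $|x_j-s_j|\ge\rho$, and put
\[
g_T(y)=\ell_s(y)\sin(\kappa(y_j-s_j)),\qquad
\kappa=\min\Big\{\frac\eta3,\frac{\pi}{2|x_j-s_j|}\Big\}.
\]
In both cases $g_T\in B^\infty_{2\eta/3}$ vanishes on $T$, has norm at most
$1+m^ke^{Cm}$, and satisfies $|g_T(x)|\gtrsim_\eta\rho/m^k$. Dividing by $g_T(x)$
settles the case $k=1$.

Let $k\ge2$. For each of the finitely many $v$, fix an integer $(d-1)\times d$
matrix $L_v$ with kernel $\R v$. Choose $\eta'>0$, depending only on $d$ and $\eta$,
so small that $\prod_vg_v\circ L_v\in B^\infty_{\eta/3}$ whenever all
$g_v\in B^\infty_{\eta'}$. Let $\mathcal V'$ be the family given by the induction
hypothesis for $(d-1,k-1,\eta')$. Define $\mathcal V$ to consist of all the
subspaces $L_v^{-1}(V')$ with $V'\in\mathcal V'$. It does not depend on $S$ or $x$.

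For $V=L_v^{-1}(V')$, both $\dist(L_vy,V')$ and $\dist(y,V)$ are norms on $\R^d/V$.
Hence $\dist(L_vs,L_vx+V')\ge c\rho$ on $S$, with $c=c(d,\eta)\in(0,1]$. Moreover
$|L_vS_v|\le(4m)^{k-1}$. By induction, there is $g_v\in B^\infty_{\eta'}$ that
vanishes on $L_vS_v$, equals $1$ at $L_vx$, and has norm at most
$(e^{4m}/(c\rho))^{C'}$. The function
\[
g=\frac{g_T}{g_T(x)}\prod_vg_v\circ L_v
\]
has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
Apply Proposition~\ref{prop:kill} with $k=d$ and $\eta=\theta/2$. Each
$V\in\mathcal V$ is $a^\perp$ for a primitive vector $a$. Let $\mathcal A$ consist of
these vectors. We may assume $\Delta(x)>0$. For all $s\in\Z^d$,
\[
\dist(s,x+a^\perp)=\frac{|a\cdot(x-s)|}{|a|_1}
\ge\rho:=\frac{\Delta(x)}{\max_{a'\in\mathcal A}|a'|_1}.
\]
Given $|S|\le N$, take $g$ from the proposition with $m=N^{1/d}$. The function
$f=g\,W_{\theta/2}(\cdot-x)$ belongs to $B^2_\theta$, vanishes on $S$, equals $1$ at
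$x$, and has $\|f\|_2\lesssim_{d,\theta}(e^m/\rho)^C$. This gives the lower bound in
\eqref{typical} after enlarging $C$.

For large $N$, the upper bound follows from Lemma~\ref{lem:flat} with $L$ the
identity, $\eta=\pi-\theta$ and $2r+1=N^{1/d}$. For bounded $N$ it follows from
$E_\theta\le1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:integer}}\label{sec:pf2}

\subsection{From approximate to exact formulas}

On the Fourier side, a formula supported on a star expresses the constant $1$ as a
sum of quasiperiodic ridge functions. We study a larger class of equations, which
is preserved when unknowns are eliminated. Functions in this subsection may be
complex valued.

\begin{definition}[Ridge systems]
A \emph{ridge system} has finitely many unknowns $F_\alpha\in C^\infty(V_\alpha)$,
where the $V_\alpha\subset\R^d$ are rational subspaces, not necessarily distinct. It
has finitely many equations, the $i$th of which has the form
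\begin{equation}\label{ridge}
\sum_{(\alpha,t,Q)}Q(\omega)F_\alpha(\Pi_{V_\alpha}\omega+t)=c_i,
\qquad\omega\in\Omega_i.
\end{equation}
Here $\Omega_i\subset\R^d$ is bounded, open and convex, and $c_i$ is a constant. The
sum runs over a finite set of triples depending on $i$, in which
$t\in V_\alpha\cap2\pi\mathbb Q^d$ and $Q$ is a polynomial invariant under
translation by $V_\alpha$. The system is \emph{approximately solvable} if, for some
sequence of choices of the unknowns, the left side of each equation tends to $c_i$
in $C^\infty(\Omega_i)$.
\end{definition}

\begin{proposition}\label{prop:ridge}
If a ridge system is approximately solvable and $Z_i\subset\Omega_i$ are compact,
then some choice of the unknowns satisfies the $i$th equation exactly on $Z_i$, for
every $i$.
\end{proposition}

No bound on the approximate solutions is assumed. The proof uses two lemmas, proved
in \S\ref{app:split} and \S\ref{app:diff}. The first is an elementary case of the
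theory of constant coefficient equations on convex sets \cite{Ehr}. We write
$O'\Subset O$ if the closure of $O'$ is a compact subset of $O$.

\begin{lemma}\label{lem:split}
Let $b_1,\dots,b_J$ be nonzero, pairwise nonparallel vectors in a Euclidean space
$V$, and let $O'\Subset O$ be open and convex. Suppose that $u_\nu\in C^\infty(V)$
and $\partial_{b_1}^n\cdots\partial_{b_J}^nu_\nu\to0$ in $C^\infty(O)$. Then there
are $u_{\nu j}\in C^\infty(V)$ with $\partial_{b_j}^nu_{\nu j}=0$ and
$u_\nu-\sum_ju_{\nu j}\to0$ in $C^\infty(O')$.
\end{lemma}

\begin{lemma}\label{lem:diff}
Let $\Gamma$ be a lattice of full rank in a Euclidean space $V$. For $i$ in a finite
set, let $O_i\subset V$ be bounded, open and convex, and let
\[
\mathcal T_iF(\xi)=\sum_{\alpha,t}c_{i\alpha t}F_\alpha(\xi+t)
\]
be a finite sum with constant coefficients and shifts $t\in\Gamma$. There is a
finite list of \emph{compatibility equations}
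\begin{equation}\label{compat}
\sum_{(i,t)\in I}\lambda_{it}w_i(\xi+t)=0,\qquad
\xi\in O_I:=\bigcap_{(i,t)\in I}(O_i-t),
\end{equation}
each with a finite nonempty set $I$ and shifts in $\Gamma$, such that:
\begin{enumerate}
\item[(i)] they hold whenever $w_i=\mathcal T_iF$ for all $i$;
\item[(ii)] given compact sets $Z_i\subset O_i$, there are compact sets
$Z_I\subset O_I$ such that, whenever $w_i\in C^\infty(V)$ satisfy \eqref{compat} on
the sets $Z_I$, some smooth $F$ satisfies $\mathcal T_iF=w_i$ on $Z_i$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop:ridge}]
We induct first on the largest dimension of a subspace $V_\alpha$, and then on the
number of distinct subspaces of that dimension. If the dimension is zero, the
unknowns are numbers. The possible left sides then form a finite dimensional, hence
closed, subspace of $\prod_iC^\infty(\Omega_i)$, and the claim follows.

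Otherwise let $V$ be one of the subspaces of largest dimension, and let $F$ be the
tuple of unknowns with $V_\alpha=V$. Write $\omega=\xi+\zeta$ with $\xi\in V$ and
$\zeta\in V^\perp$, and fix coordinates on $V^\perp$. The terms of the $i$th
equation that involve $F$ add up to
\[
u_i(\omega)=\sum_\beta\zeta^\beta\,\mathcal T_{i\beta}F(\xi).
\]
The $\mathcal T_{i\beta}$ are operators as in Lemma~\ref{lem:diff}, for a common
lattice $\Gamma\subset V\cap2\pi\mathbb Q^d$. All limits below are taken along an
approximate solution, whose index we suppress.

\emph{Separating $V$ from the other subspaces.}
Let $D$ bound the degrees of the polynomials in the system. Let $V'$ be $\{0\}$ or
one of the $V_\alpha$ different from $V$. Then $V\not\subset V'$, so there is a
rational vector $a\perp V'$ with $b:=\Pi_Va\ne0$. The operator $\partial_a^{D+1}$
annihilates constants and all terms belonging to $V'$. Taking the product over $V'$
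gives $\prod_{V'}\partial_a^{D+1}u_i\to0$ in $C^\infty(\Omega_i)$.

Since $a-b\in V^\perp$, we also have $\partial_{a-b}^{D+1}u_i=0$. Every term in the
expansion of $\partial_b^{2D+1}=(\partial_a-\partial_{a-b})^{2D+1}$ is divisible by
$\partial_a^{D+1}$ or by $\partial_{a-b}^{D+1}$. Hence
$\prod_{V'}\partial_b^{2D+1}u_i\to0$. Collect parallel vectors $b$ and compare the
coefficients of $\zeta^\beta$. We obtain an integer $n$ and pairwise nonparallel
rational vectors $b_1,\dots,b_J\in V\setminus\{0\}$ such that
\[
\partial_{b_1}^n\cdots\partial_{b_J}^n\mathcal T_{i\beta}F\to0
\quad\text{in }C^\infty(\Pi_V\Omega_i).
\]
Choose open convex sets $\Omega_i'$ with $Z_i\subset\Omega_i'\Subset\Omega_i$. Put
$O_i=\Pi_V\Omega_i'$ and $Y_j=V\cap b_j^\perp$. By Lemma~\ref{lem:split}, there are
sequences $G_{i\beta jl}\in C^\infty(Y_j)$ for which
\begin{equation}\label{wdef}
w_{i\beta}(\xi):=\sum_{j=1}^J\sum_{l<n}(b_j\cdot\xi)^l\,G_{i\beta jl}(\Pi_{Y_j}\xi)
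\quad\text{satisfies}\quad
w_{i\beta}-\mathcal T_{i\beta}F\to0\ \text{ in }C^\infty(O_i).
\end{equation}

\emph{Eliminating $V$.}
Form a new system whose unknowns are the $G_{i\beta jl}$ and the $F_\alpha$ with
$V_\alpha\ne V$. It has two groups of equations.
\begin{enumerate}
\item The original equations on $\Omega_i'$, with $\mathcal T_{i\beta}F$ replaced by
$w_{i\beta}$.
\item The compatibility equations for the operators $\mathcal T_{i\beta}$ and the
sets $O_i$, applied to the $w_{i\beta}$. We pose them on the product of $O_I$ with
the open unit ball of $V^\perp$.
\end{enumerate}
This is a ridge system. Indeed, $\zeta^\beta$ and $(b_j\cdot(\omega+t))^l$ are
invariant under $Y_j$, and $\Pi_{Y_j}\Gamma\subset2\pi\mathbb Q^d$. It is
approximately solvable by \eqref{wdef} and Lemma~\ref{lem:diff}(i). The subspace $V$
has been replaced by subspaces of smaller dimension, so the induction hypothesis
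applies.

Solve the first group on the sets $Z_i$, and simultaneously the second group on the
compact sets that Lemma~\ref{lem:diff}(ii) associates with the sets $\Pi_VZ_i$. That
lemma then provides $F$ with $\mathcal T_{i\beta}F=w_{i\beta}$ on $\Pi_VZ_i$.
Substituting into the first group gives the original equations on $Z_i$.
\end{proof}

\begin{lemma}\label{lem:star}
If $\theta_k(x)<\eta<\pi$ and $U$ is a $k$-star at $x$, then some
$g\in B^\infty_\eta$ satisfies $g(x)=1$ and $g|_U=0$.
\end{lemma}

\begin{proof}
Let $\Omega=(-\eta,\eta)^d$. We claim that $1$ is not in the closure in
$C^\infty(\Omega)$ of the span of the functions $e^{\ii(s-x)\cdot\omega}$, $s\in U$.
Suppose that it is.

Let $z_\alpha+V_\alpha$ be the flats of the star, with $z_\alpha\in\Z^d$. Put
$\Gamma_\alpha=2\pi\Pi_{V_\alpha}\Z^d$ and
$\chi_\alpha(t)=e^{\ii(z_\alpha-x)\cdot t}$. Choose
$\psi_\alpha\in C_c^\infty(V_\alpha)$ whose $\Gamma_\alpha$-translates sum to $1$.
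Consider the following ridge system on $\Omega$:
\begin{equation}\label{starsystem}
\sum_\alpha F_\alpha(\Pi_{V_\alpha}\omega)=1,\qquad
F_\alpha(\Pi_{V_\alpha}\omega+t)-\chi_\alpha(t)F_\alpha(\Pi_{V_\alpha}\omega)=0.
\end{equation}
The second equation is imposed for each $\alpha$ and the finitely many
$t\in\Gamma_\alpha$ for which $\Pi_{V_\alpha}\Omega+t$ meets the support of
$\psi_\alpha$. If $s$ is a lattice point on the flat $\alpha$, then
$s-x\in V_\alpha$, and $\xi\mapsto e^{\ii(s-x)\cdot\xi}$ satisfies the second
equation exactly. So the system is approximately solvable.

Take $\theta_k(x)<\eta'<\eta$. By Proposition~\ref{prop:ridge}, there is an exact
solution on $Z=[-\eta',\eta']^d$. Define
\[
\widetilde F_\alpha(\xi)
=\sum_{t\in\Gamma_\alpha}\chi_\alpha(t)^{-1}(\psi_\alpha F_\alpha)(\xi+t).
\]
This function agrees with $F_\alpha$ on $\Pi_{V_\alpha}Z$, and it satisfies
$\widetilde F_\alpha(\xi+t)=\chi_\alpha(t)\widetilde F_\alpha(\xi)$ everywhere. For
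$a\in\Z^d$ we have $\chi_\alpha(2\pi\Pi_{V_\alpha}a)=e^{-2\pi\ii x\cdot a}$. Hence
$e^{\ii x\cdot\omega}\widetilde F_\alpha(\Pi_{V_\alpha}\omega)$ is smooth and
$2\pi\Z^d$-periodic. Its Fourier coefficients are summable, and differentiating
along $V_\alpha^\perp$ shows that they are supported on $x+V_\alpha$. Summing over
$\alpha$ gives
\[
e^{\ii x\cdot\omega}=\sum_{s\in U}c_se^{\ii s\cdot\omega}\quad\text{on }Z,
\qquad\sum_s|c_s|<\infty.
\]
Integrating against $\hat f$ and taking real parts gives \eqref{exact} at bandwidth
$\eta'$. This contradicts $\eta'>\theta_k(x)$ and proves the claim.

By the Hahn--Banach theorem, there is a distribution $\mu$ with compact support in
$\Omega$ such that $G(y)=\langle\mu,e^{\ii(y-x)\cdot\omega}\rangle$ equals $1$ at
$x$ and vanishes on $U$. The function $G$ grows at most polynomially and has
bandwidth less than $\eta$. Take $g=(\operatorname{Re}G)\,W_{\delta,r}(\cdot-x)$
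with $\delta$ small and $r$ large.
\end{proof}

\subsection{The exponent and the critical bandwidths}

The numbers $\theta_k(x)$ are nondecreasing in $k$. They vanish when no lattice flat
of dimension at most $k$ contains $x$, and in particular $\theta_0(x)=0$. If
$x\in\Z^d+\operatorname{span}(v_1,\dots,v_k)$ with independent integer vectors
$v_i$, then Lemma~\ref{lem:flat} gives
\begin{equation}\label{critlower}
\theta_k(x)\ge\pi/\max_i|v_i|_1.
\end{equation}
This proves (a) and $\theta_d(x)=\pi$.

\paragraph{The upper bound in \eqref{integer}.}
Let $\theta<\theta_k(x)$, and fix a formula \eqref{exact} with $\eta>\theta$. For
$f\in B^2_\theta$, apply it to $f\,W_{\eta-\theta,r}(\cdot-x)$ and discard the terms
with $|s-x|>r$. By \eqref{window}, the error is at most
$e^{1-(\eta-\theta)r/e}\|f\|_2\sum_s|c_s|$. Only $O_U(r^k)$ terms remain. Hence
$N_\theta(x,\eps)\lesssim_{x,\theta}(\log\eps^{-1})^k$.

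\paragraph{The lower bound in \eqref{integer}.}
Choose $\theta_{k-1}(x)<\eta<\theta$, and put $\delta=(\theta-\eta)/2$. Let
$\mathcal V$ be the family of Proposition~\ref{prop:kill} for $k$ and bandwidth
$\delta$. The set
\[
U=\Z^d\cap\bigcup_{V\in\mathcal V}(x+V)
\]
is a possibly empty $(k-1)$-star at $x$. Lemma~\ref{lem:star} gives
$g_0\in B^\infty_\eta$ with $g_0(x)=1$ and $g_0|_U=0$. Since each
$\Pi_{V^\perp}\Z^d$ is a lattice, there is $\rho\in(0,1]$ such that every point of
$\Z^d\setminus U$ is at distance at least $\rho$ from all the flats $x+V$.

Now let $|S|\le N$. Proposition~\ref{prop:kill}, applied to $S\setminus U$ with
$m=N^{1/k}$, gives a function $g\in B^\infty_\delta$. The product
$g_0\,g\,W_\delta(\cdot-x)$ belongs to $B^2_\theta$, vanishes on $S$, and equals $1$
at $x$. Neither $g_0$ nor $\rho$ depends on $S$. Therefore
\begin{equation}\label{lowerk}
E_\theta(x,N)\gtrsim_{x,\theta}\exp(-CN^{1/k}),
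\end{equation}
which completes the proof of \eqref{integer}.

\paragraph{Proof of (b).}
Take the family $\mathcal V$ of Proposition~\ref{prop:kill} for $k+1$ and bandwidth
$\theta/2$. If $x$ lies in none of the sets $\Z^d+V$, then the set $U$ above is
empty. The same argument with $g_0=1$ gives
$N_\theta(x,\eps)\gtrsim_{x,\theta}(\log\eps^{-1})^{k+1}$ for small $\eps$. By the
upper bound, $\theta_k(x)\le\theta$.

\paragraph{Proof of (c).}
Let $\theta_*$ be the right side of the formula in (c). By \eqref{critlower},
$\theta_1(x)\ge\theta_*$. Conversely, consider a nonempty $1$-star. Its points are
$x+(t_j+\Z)v_j$ for $j=1,\dots,J$, where the $v_j$ are primitive and pairwise
nonparallel, and $t_j\notin\Z$.

For $i\ne j$, choose a linear form that is $0$ at $v_i$ and $1$ at $v_j$. Let $P_j$
be the product of these forms over $i\ne j$. Then $P_j(tv_i)=\delta_{ij}t^{J-1}$.
Let $Q_j$ be the Taylor polynomial of degree $J-1$ of $1/\sin\pi(t-t_j)$ at $t=0$.
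The entire function
\[
\phi_j(t)=\frac{1-Q_j(t)\sin\pi(t-t_j)}{t^{J-1}}
\]
belongs to $B^\infty_\pi$ and vanishes at $0$. Put
$u_j=\operatorname{sgn}(v_j)/|v_j|_1$, with the sign taken entrywise, and define
\[
G(x+y)=1-\sum_jP_j(y)\,\phi_j(u_j\cdot y).
\]
Then $G(x)=1$ and $G(x+tv_j)=Q_j(t)\sin\pi(t-t_j)$, so $G$ vanishes on the star. It
grows at most polynomially and has bandwidth at most
$\max_j\pi/|v_j|_1\le\theta_*$. For any $\eta>\theta_*$, multiplying by a window
gives a function in $B^2_\eta$ that violates \eqref{exact}. Thus
$\theta_1(x)=\theta_*$. \qed

\section{Proof of Theorem~\ref{thm:gnn}}\label{sec:pf3}

\paragraph{Coarse graphs.}
Every node can be written uniquely as $x=z+v/q$ with $z\in\Z^d$ and
$v\in\Z^d\cap(-q/2,q/2]^d$. If $v=0$, the node reads its own label. Otherwise
$\theta|v|_1\le dq\theta/2\le\pi/2$. For $r\ge4$, Lemma~\ref{lem:flat} with $k=1$
gives
\begin{equation}\label{lineformula}
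\Big|f(x)-\sum_{|j-1/q|\le r}f(z+jv)\,(\sinc\cdot W_{\pi/2,r})(1/q-j)\Big|
\lesssim re^{-\pi r/(2e)}\|f\|_\infty.
\end{equation}
For $s=z+jv$, the difference $x-s=(1/q-j)v$ determines $v$ through its class modulo
$\Z^d$, and then determines $j$. So the coefficients define a kernel
$\mathcal K(x-s)$. Taking $r$ to be a large absolute multiple of $\log\eps^{-1}$
proves (a).

For the parameters of \cite{NWX} discussed in \S\ref{sec:ram}, we have $q=20$,
$|v|\le10$ and $\theta=4\sigma/M$. Let $M\ge\max\{160,80d\sigma/\pi\}$, and take
$r=M/40$. Then \eqref{lineformula} uses at most $M/20+1$ samples and has error
$O(Me^{-M/70}\|f\|_\infty)$. In the original units these samples are within distance
$10hr=1$ of the node, so they lie in $[-2,2]^d$.

\paragraph{Fine graphs.}
Let $\mathcal A$ and $C$ be as in Theorem~\ref{thm:typical}, and let $x$ be uniformly
distributed on $q^{-1}\Z^d\cap[0,1)^d$. Since $a\in\mathcal A$ is primitive,
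$a\cdot x$ is uniformly distributed on $q^{-1}\Z/\Z$. Hence the fraction of nodes
with $\Delta(x)<\eps^{1/(2C)}$ is at most $|\mathcal A|(q^{-1}+2\eps^{1/(2C)})$. At
every other node, \eqref{typical} gives
\[
\max\{1,N_\theta(x,\eps)\}\ge\Big(\frac{\log\eps^{-1}}{2C}\Big)^d.
\]
This proves (b) for $\eps<e^{-2C}$. For larger $\eps$, the assertion is vacuous once
the constant in the exceptional fraction is large enough. \qed

\section{Discussion}\label{sec:disc}

At a fixed oversampling ratio, predicting one typical value of a bandlimited
function requires the same order of samples as predicting it on a whole lattice
cell. Away from the critical bandwidths, every improvement in that order comes from
finitely many lattice flats through the point.

Three questions remain. First, Theorem~\ref{thm:integer} does not determine the cost
at a critical bandwidth, for instance at $x=(1/2,1/2)$ and $\theta=\pi/2$. Second,
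we have no closed formula for $\theta_k(x)$ when $1<k<d$. Flats of dimension two or
more can meet along lines, and the proof of (c) does not cover this. Third, our lower
bounds are not uniform as $\theta\to0$. They therefore do not give the cost on very
fine graphs when $\sigma$ is fixed and $h$ shrinks with $\eps$, a regime also
considered in \cite{NWX}.

\appendix
\section{Proofs of the technical lemmas}

\subsection{Proof of Lemma~\ref{lem:primes}}\label{app:primes}

We use two classical estimates. The first is Chebyshev's bound
$|\mathcal P|\gtrsim P/\log(2P)$. The second is Shnirel'man's sieve bound
\cite[Chapter~7]{Nat}: for $X\ge2$, the number of quadruples of primes with
$p_1+p_2=p_3+p_4\le X$ is $O(X^3/\log^4X)$. For a finite set $B\subset\Z$, let
$r_B(u)$ be the number of ways to write $u$ as a difference of two elements of $B$.
The two estimates give
\[
\sum_ur_{\mathcal P}(u)^2\le C_0|\mathcal P|^4/P,
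\qquad\text{while trivially}\qquad\sum_ur_Y(u)^2\le|Y|^3.
\]
Let $n(y)$ count the $p\in\mathcal P$ with $y+p\in Y$. Two applications of the
Cauchy--Schwarz inequality give
\[
\Big(\sum_{y\in Y}n(y)\Big)^2\le|Y|\sum_{y\in\Z}n(y)^2
=|Y|\sum_ur_Y(u)r_{\mathcal P}(u)\le|Y|^{5/2}|\mathcal P|^2(C_0/P)^{1/2}.
\]
Taking square roots proves the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:split}}\label{app:split}

We induct on $J$. The case $J=0$ is trivial. Choose open convex sets
$O'\Subset O_1\Subset O_2\Subset O$. The induction hypothesis, applied to
$\partial_{b_1}^nu_\nu$, gives
\[
\partial_{b_1}^nu_\nu=\sum_{j\ge2}h_{\nu j}+\epsilon_\nu,\qquad
\partial_{b_j}^nh_{\nu j}=0,\qquad\epsilon_\nu\to0\ \text{ in }C^\infty(O_2).
\]
For a linear hyperplane $Y\subset V$ not containing $b_1$, let $\mathcal I_Y$ denote
integration along $b_1$ starting from $Y$. It is a continuous right inverse of
$\partial_{b_1}$ on $C^\infty(V)$, and it commutes with $\partial_b$ for $b\in Y$.

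For $j\ge2$, choose such a hyperplane $Y_j$ containing $b_j$, and put
$u_{\nu j}=\mathcal I_{Y_j}^nh_{\nu j}$. Then $\partial_{b_j}^nu_{\nu j}=0$. Let
$\varphi\in C_c^\infty(O_2)$ equal $1$ on $O_1$, and put
$\tilde\epsilon_\nu=\mathcal I_{b_1^\perp}^n(\varphi\epsilon_\nu)$. This sequence
tends to zero in $C^\infty(V)$.

The remainder $u_\nu-\sum_{j\ge2}u_{\nu j}-\tilde\epsilon_\nu$ is annihilated by
$\partial_{b_1}^n$ on $O_1$. By convexity, it has the form
$\sum_{l<n}(b_1\cdot\xi)^lG_{\nu l}(\Pi_{b_1^\perp}\xi)$ there, with $G_{\nu l}$
smooth on $\Pi_{b_1^\perp}O_1$. Multiply the $G_{\nu l}$ by a compactly supported
cutoff on that set which equals $1$ on $\Pi_{b_1^\perp}O'$. The resulting expression
defines $u_{\nu1}$ on all of $V$, and
$u_\nu-\sum_ju_{\nu j}=\tilde\epsilon_\nu$ on $O'$. \qed

\subsection{Proof of Lemma~\ref{lem:diff}}\label{app:diff}

Let $B\subset V$ be a bounded set that meets every coset of $\Gamma$. Only finitely
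many pairs $(i,t)$ with $t\in\Gamma$ satisfy $(B+t)\cap O_i\ne\emptyset$. For each
nonempty set $I$ of such pairs, define a linear map on finitely supported arrays
$z=(z_{\alpha,t})$ by
\[
A_Iz=\Big(\sum_{\alpha,t'}c_{i\alpha t'}z_{\alpha,t+t'}\Big)_{(i,t)\in I}
\in\mathbb C^I.
\]
Take the equations \eqref{compat} in which $\lambda$ runs over a basis of the
annihilator of the range of $A_I$. They say that the vector
$\mathbf w(\xi)=(w_i(\xi+t))_{(i,t)\in I}$ lies in this range. This proves (i).

For (ii), fix $\xi_0\in B$ and let $I=\{(i,t):\xi_0+t\in Z_i\}$. Choose an open ball
$B_0$ around $\xi_0$ so small that its $\Gamma$-translates are disjoint and
$(B_0+t)\cap Z_i=\emptyset$ for $(i,t)\notin I$. If $I$ is empty, put $F^0=0$.
Otherwise require also that $\overline{B_0}\subset O_I$. Suppose that the equations
for $I$ hold on $\overline{B_0}$, and let $A_I^+$ be a linear right inverse of $A_I$
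on its range. Put
\[
F^0_\alpha(\xi+t)=(A_I^+\mathbf w(\xi))_{\alpha,t}
\qquad(\xi\in B_0,\ t\in\Gamma).
\]
In both cases $F^0$ is smooth on $B_0+\Gamma$, and $\mathcal T_iF^0=w_i$ on
$Z_i\cap(B_0+\Gamma)$.

Since $V/\Gamma$ is compact, finitely many of the sets $B_0+\Gamma$ cover $V$. The
balls do not depend on the $w_i$. Let $Z_I$ be the union of the closures of the
chosen balls that belong to $I$. Finally, glue the local solutions with a smooth
$\Gamma$-periodic partition of unity subordinate to the cover. Multiplication by a
$\Gamma$-periodic function commutes with every $\mathcal T_i$, so the result
satisfies $\mathcal T_iF=w_i$ on $Z_i$. \qed

\end{document}
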